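\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{rmk}[lemma]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{An approximate triangle inequality and self-averaging for random Green functions without positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Anderson model on $\ZZ^d$, $d\ge2$, with any bounded non-constant i.i.d.\ potential, Bernoulli included. For every real or complex $z$ outside the spectrum, $-\log|G_z(x,y)|$ obeys the triangle inequality up to an error with bounded moments, has variance $O(\|x-y\|)$, and is asymptotic to a deterministic norm. For bounded potentials, this answers a question of Sodin. For finitely-valued potentials the same holds, with variance $O(\|x-y\|^{1+\epsilon})$, at almost every energy at which a finite-volume localisation estimate is valid. This covers almost every energy near the bottom of the spectrum of the Anderson--Bernoulli model in dimensions two and three.
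\end{abstract}

\section{Introduction}

Consider the Anderson Hamiltonian $H=-\Delta+V$ on $\ZZ^d$, $d\ge2$:
\[ (H\psi)(x)=(2d+V(x))\psi(x)-\sum_{y\sim x}\psi(y)~. \]
Throughout, the $V(x)$ are independent, and their common law $\nu$ is compactly supported and is not a point mass. The spectrum of $H$ is almost surely $\Sigma=[0,4d]+\supp\nu$. Write $\|\cdot\|$ for the $\ell_1$ norm, and put
\[ G=G_z=(H-z)^{-1}~,\qquad \rho(x,y)=-\log|G(x,y)|~,\qquad \rho(x)=\rho(0,x)~. \]

For real $z$ below $\Sigma$, the entries of $G$ are positive and satisfy
\begin{equation}\label{eq:tri}
G(a,b)\ge G(a,y)\,G(y,b)/G(y,y)~.
\end{equation}
Up to bounded terms, $\rho$ is then a metric, akin to that of first-passage percolation. In this setting Zerner \cite{Z} proved that $\rho$ is asymptotic to a norm (see also Mourrat \cite{M}), and obtained the counterpart $\Var\rho(x)\le C\|x\|$ of Kesten's bound \cite{K}. Sodin \cite{S} added a Gaussian tail estimate and, for Bernoulli potentials, a sublinear variance bound.

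For other $z$, the contributions of different paths can cancel, and (\ref{eq:tri}) is lost. The fluctuations are nevertheless expected to be of order $\|x\|^{1/3}$ in $d=2$, even inside the spectrum; see Somoza, Ortu\~no and Prior \cite{SOP}, and Izem et al.\ \cite{I}. Sodin \cite[Section~4]{S} raised the problem of proving at least
\begin{equation}\label{eq:qn}
\Var\rho(x)=o(\|x\|^2)~,\qquad z\in\mathbb{C}\setminus\mathbb{R}~,
\end{equation}
which was open even in the region where the random walk expansion converges. The closest rigorous work that we know in the literature is that of Binder, Goldstein and Voda \cite{BGV}, who bound the fluctuations on a strip from below, for potentials with a density.

\vspace{2mm}\noindent
We prove (\ref{eq:qn}), with the bound $C\|x\|$, for every $\nu$ as above. We also treat energies inside the spectrum. The results hold under either of two assumptions.
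\begin{itemize}
\item[(A)] $z\in\mathbb{C}\setminus\Sigma$.
\item[(B)] $\nu$ has finite support, $z=E$ is real, the boundary values $G=G_{E+i0}$ exist almost surely, and there are $\kappa,\alpha>0$ such that for $t\ge1$
\begin{gather}
\PP\big\{|G(0,x)|>e^{t-\kappa\|x\|}\text{ for some }x\big\}\le Ce^{-t^\alpha}~,\label{eq:B1}\\
\PP\big\{|\det (G|_B)|<e^{-t}\big\}\le C_Be^{-t^\alpha}\quad\text{for every ball }B~.\label{eq:B2}
\end{gather}
\end{itemize}
Here $G|_B=(G(s,s'))_{s,s'\in B}$. The first theorem is a substitute for (\ref{eq:tri}).

\begin{thm}\label{thm:tri}
Assume (A) or (B). For every $q\ge1$ there is $C_q$ such that, for all $a,b,y,y'\in\ZZ^d$ with $\|y-y'\|\le1$ and all $t\ge1$,
\[ \PP\big\{|G(a,b)|<e^{-t}\,|G(a,y)\,G(y',b)|\big\}\le C_q\,t^{-q}~. \]
\end{thm}

\begin{thm}\label{thm:var}
Let $q\ge2$ and $x\neq0$. Under (A),
\[ \|\rho(x)-\EE\rho(x)\|_{L^q}\le C_q\|x\|^{1/2}~. \]
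Under (B), the left-hand side is at most $C_{q,\epsilon}\|x\|^{1/2+\epsilon}$ for every $\epsilon>0$.
\end{thm}

\begin{thm}\label{thm:shape}
Assume (A) or (B). There is a deterministic norm $\|\cdot\|_z$ on $\mathbb{R}^d$ such that almost surely $\rho(x)=\|x\|_z(1+o(1))$ as $\|x\|\to\infty$.
\end{thm}

Up to a null set of energies, (B) follows from the weak estimates that multiscale analysis provides for singular potentials.

\begin{prop}\label{p:loc}
Let $\nu$ have finite support, and let $I\subset\mathbb{R}$ be a bounded Borel set. Suppose that for each $E\in I$ there are $c,\gamma>0$ and a sequence of lengths $\ell\to\infty$, with bounded ratios, such that the restriction $H_Q$ of $H$ to a cube of side $\ell$ satisfies
\begin{equation}\label{eq:msa}
|(H_Q-E)^{-1}(x,y)|\le e^{-c\ell}\qquad(x,y\in Q~,\ \|x-y\|\ge\ell/10)
\end{equation}
with probability at least $1-\ell^{-\gamma}$. Then (B) holds for almost every $E\in I$.
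\end{prop}

\begin{rmk}
For $\nu=\frac12(\delta_0+\delta_1)$ and a short interval $I=[0,E_0]$, the hypothesis was proved by Ding and Smart \cite[Theorem~1.4]{DS} in $d=2$, and by Li and Zhang \cite[Theorem~3.1]{LZ} in $d=3$. Thus the Anderson--Bernoulli model has a well-defined localisation length in every direction, at almost every energy in $I$. For large disorder in $d=2$ see Li \cite{L}, and for localisation in higher dimension see Li, Liu and Zhang \cite{LLZ}.
\end{rmk}

If $\nu$ has a bounded density, Theorem~\ref{thm:tri} with $y=y'$ follows by averaging over $V(y)$. For a Bernoulli potential this only bounds the probability by $1/2$, and even the almost sure finiteness of $\rho(x)$ at a given $z$ requires an argument.

Our main device is to expose the potential along the level sets of $|G(\cdot,a)|$. Within a sparse level set, $G(a,b)$ is almost a sum of independent terms. If these terms have many different orders of magnitude, cancellation is unlikely. If they do not, we produce many orders of magnitude from second differences. The same exposure gives a martingale with $O(\|x\|)$ effective steps, which leads to Theorem~\ref{thm:var}.

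Several ingredients are borrowed. The martingale method for the variance goes back to Kesten \cite{K}. The chain in Lemma~\ref{l:doub} is a variant of the cone property in \cite[Section~2]{LZ}, and that lemma is in the spirit of the random unique continuation of \cite{DS}. Sperner-type bounds were used for Bernoulli potentials by Bourgain and Kenig \cite{BK}. The decoupling step is taken from the quadratic Littlewood--Offord theory of Costello, Tao and Vu \cite{CTV}.

\section{Proof of Theorem~\ref{thm:tri}: local estimates}

Constants may depend on $d,\nu,z$. Let $D(p,r)=\{s:\|s-p\|\le r\}$; a ball of radius one is a \emph{star}. Put $\|u\|_S=\max_S|u|$, and let $\|\cdot\|_\infty$ be the largest modulus of an entry of a vector or matrix, or of a coefficient of a polynomial. Given two \emph{sources} $a,b\in\ZZ^d$, denote
\[ u=G(\cdot,a)~,\qquad v=G(\cdot,b)~,\qquad f=G(a,b)~. \]
No constant depends on the sources.

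Potentials take values in $\supp\nu$. Under (B) we discard a null set, invariant under changes at finitely many sites, off which $G$ exists and its rows decay exponentially. In both cases $G$ is symmetric, and for two potentials $V$ and $V'=V+W$
\begin{equation}\label{eq:res}
G'-G=-G'WG=-GWG'~.
\end{equation}

Call $V$ \emph{$\Lambda$-nice on $S$} if for all $s,t\in S$
\[ |G(s,t)|\le e^{\Lambda-\kappa\|s-t\|}~,\qquad |G(s,s)|\ge e^{-\Lambda}~,\qquad|\det(G|_{D(s,1)})|\ge e^{-\Lambda}~. \]
Under (B), this fails with probability at most $C|S|e^{-\Lambda^\alpha}$. Since $\nu$ has finite support, the probability that it fails for some modification of $V$ on a set $B$ is at most $C^{|B|}$ times the probability that it fails for $V$.

Under (A), every restriction of $H$ has spectrum in $\Sigma$. The Combes--Thomas estimate \cite{AW} gives $|G(s,t)|\le Ce^{-\kappa\|s-t\|}$, and the Schur complement formula bounds $(G|_B)^{-1}$. Hence \emph{every} potential is $\Lambda$-nice for large $\Lambda$, and $|\det(G|_B)|\ge c_B$. In this case put $\alpha=1$.

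Consider a finite family of balls of equal radius (\emph{blocks}) at mutual distances at least $L$, with union $Q$. A \emph{fibre} is the set of potentials with given values off $Q$, equipped with the product measure. We call it \emph{$A$-tame} if $L\ge C_0\log A$ and every potential in it satisfies
\[ |G(s,t)|\le Ae^{-\kappa\|s-t\|/2}\qquad(s,t\in Q)~, \]
and, when the blocks are stars, $|\det(G|_B)|\ge1/A$ for each block $B$. Here $C_0$ is a large constant, and $A$ is always assumed to exceed a large constant.

\begin{lemma}\label{l:tame}
Let $\Lambda\ge C$ and $L\ge C\Lambda$. If $V$ and all its modifications on a single block are $\Lambda$-nice on $Q$, then the fibre of $V$ is $e^{2\Lambda}$-tame.
\end{lemma}

\begin{proof}
Let $V'=V+W$ lie in the fibre, and put $\Gamma'=G'|_Q$. Write $G|_Q=\Gamma_0+\Gamma_1$, where $\Gamma_0$ is the block-diagonal part. Let $\Gamma_0'$ be the block-diagonal matrix whose $B$-block is taken from the Green function of $V+W1_B$. By (\ref{eq:res}),
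\[ \Gamma'-\Gamma_0'=(1-\Gamma_0'W)\,\Gamma_1\,(1-W\Gamma')~. \]
In the submultiplicative norm $\|M\|_*=\max_s\sum_t|M(s,t)|e^{\kappa\|s-t\|/2}$ we have $\|\Gamma_0'\|_*\le Ce^\Lambda$ and $\|\Gamma_1\|_*\le Ce^{\Lambda-\kappa L/4}$. Therefore $\|\Gamma'-\Gamma_0'\|_*\le Ce^{3\Lambda-\kappa L/4}$, which gives both requirements.
\end{proof}

If two potentials of an $A$-tame fibre differ only on $U\subset Q$, then (\ref{eq:res}) yields
\begin{align}
|u'(s)-u(s)|&\le CAe^{-\kappa\dist(s,U)/4}\|u\|_U\qquad(s\in Q)~,\label{eq:u}\\
|f'-f|&\le C|U|\,\|u'\|_U\|v\|_U~.\label{eq:f}
\end{align}
Given modifications on disjoint sets $U_1,U_2$ with union $U$, let $f_{00},f_{10},f_{01},f_{11}$ be the values of $f$ when neither, one, or both are made. Apply (\ref{eq:res}) to the first modification and (\ref{eq:u}) to the second. This bounds the \emph{mixed difference}:
\begin{equation}\label{eq:mixed}
|f_{11}-f_{10}-f_{01}+f_{00}|\le|U|A^Ce^{-\kappa\dist(U_1,U_2)/4}\|u\|_U\|v\|_U~.
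\end{equation}

The next lemma describes the order in which the potential is exposed.

\begin{lemma}\label{l:layers}
On an $A$-tame fibre, the blocks can be partitioned into random \emph{layers} $\cS_j$, $j\in\ZZ\cup\{\infty\}$, so that
\begin{itemize}
\item[(a)] modifying $V$ on the blocks of $\cS_{\ge j}=\bigcup_{i\ge j}\cS_i$ does not change $\cS_i$ for $i\le j$;
\item[(b)] $A^{-2}2^{-j}\le\|u\|_B\le A^22^{-j}$ for $B\in\cS_j$.
\end{itemize}
\end{lemma}

\begin{proof}
We expose the blocks in stages. The \emph{predicted size} of an unexposed block $B$ is $\|u\|_B$, computed with $V$ reset to a fixed value on all the unexposed blocks. Start from a $j$ for which all predicted sizes are at most $2^{-j}$. At stage $j$, let $\cS_j$ consist of the unexposed blocks of predicted size at least $2^{-j}$, and expose them. This gives (a).

By (\ref{eq:u}), a modification on a union $U$ of blocks changes $u$ on the other blocks by at most $\|u\|_U/8$. By induction, all predicted sizes at stage $j$ are thus at most $4\cdot2^{-j}$. For $B\in\cS_j$, first restore the true potential on the other unexposed blocks; then $\|u\|_B\in[\frac12\cdot2^{-j},5\cdot2^{-j}]$. Restoring it on $B$ changes $\|u\|_B$ by a factor at most $CA$, and (b) follows. The blocks that are never exposed form $\cS_\infty$, and $u$ vanishes on them.
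\end{proof}

Let $\cF_j$ be generated by the layers $\cS_i$, $i\le j$, and the potential off $\cS_{\ge j}$. These $\sigma$-algebras increase. By (a), given $\cF_j$ the potential on $\cS_{\ge j}$ is still i.i.d.\ with law $\nu$. The same is true of the potential on $\cS_j$, given $\cS_j$ and the potential off $\cS_j$.

\begin{lemma}\label{l:steps}
In this setting, let $F\ge0$ be a continuous function on the fibre, $J$ a finite interval of integers, $h\in\mathbb{N}$, and $\delta_j\ge2\delta>0$. Suppose that for each $j\in J$, modifications on $\cS_{\ge j+h}$ change $F$ by at most $\delta_j/2$, and
$\PP\{F\le\delta_j\mid\cF_j\}\le e^{-w_j}$, where $w_j\ge0$ is $\cF_j$-measurable. Then
\[ \PP\Big\{F\le\delta~,\ \sum_{j\in J}w_j\ge w\Big\}\le he^{-w/h}~. \]
\end{lemma}

\begin{proof}
Let $E_j\in\cF_j$ be the event that $F\le\delta$ for some modification on $\cS_{\ge j}$. These events decrease and contain $\{F\le\delta\}$, and $E_{j+h}\subset\{F\le\delta_j\}$. Hence $\PP\{E_{j+h}\mid\cF_j\}\le1_{E_j}e^{-w_j}$. Iterating along a residue class $J'\subset J$ modulo $h$, we obtain $\EE\big[1_{F\le\delta}\exp\sum_{J'}w_j\big]\le1$. On the event in question, one of the $h$ classes has $\sum_{J'}w_j\ge w/h$.
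\end{proof}

\vspace{2mm}\noindent
We now resample the potential on a ball $B=D(p,r)$, $r\ge1$. Thus $V$ is fixed, and $V'=V+W$ has independent entries of law $\nu$ on $B$. Put $\Gamma=G|_B$ and $T=W(1+\Gamma W)^{-1}$. By (\ref{eq:res}), the inverse exists, and
\begin{equation}\label{eq:T}
u'|_B=(1+\Gamma W)^{-1}u|_B~,\qquad f'-f=-(u|_B)^\top\,T\,(v|_B)~.
\end{equation}

\begin{lemma}\label{l:poly}
Suppose $\|\Gamma\|_\infty\le A$ and $|\det\Gamma|\ge1/A$. Each inequality below holds with probability at least $c$, where $c$ and $C$ depend on $r$ but not on $A$.
\begin{itemize}
\item[(i)] For $\xi\in\mathbb{C}^B$: $\ |((1+\Gamma W)^{-1}\xi)(p)|\ge A^{-C}\|\xi\|_\infty$.
\item[(ii)] For $\xi,\zeta\in\mathbb{C}^B$: $\ |\xi^\top T\zeta|\ge A^{-C}\|\xi\|_\infty\|\zeta\|_\infty$.
\item[(iii)] Take three disjoint such balls, resampled independently, vectors $\xi_l,\zeta_l$ on them with norms in $[\theta,1]$, and matrices $K_{ll'}$. For at least one pair $l<l'$:
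\[ \big|\xi_l^\top T_lK_{ll'}T_{l'}\zeta_{l'}+\zeta_l^\top T_lK_{ll'}T_{l'}\xi_{l'}\big|\ge A^{-C}\theta^3\|K_{ll'}\|_\infty~. \]
\end{itemize}
\end{lemma}

\begin{proof}
We use two facts on polynomials of bounded degree in a bounded number of variables. First, $\|PP'\|_\infty\asymp\|P\|_\infty\|P'\|_\infty$, by compactness. Second, if $P$ is multi-affine, then $|P(W)|\ge c\|P\|_\infty$ with probability at least $c$. Indeed, $|P(W)|\le C\|P\|_\infty$, while expansion in the centred variables gives $\EE|P(W)|^2\ge c\|P\|_\infty^2$.

Let $\Theta=\det(1+\Gamma W)$. The entries of $\Theta\,(1+\Gamma W)^{-1}$ and of $\Theta T$ are multi-affine in $W$, and $\|\Theta\|_\infty\le A^C$. It therefore suffices to bound from below the coefficients of each expression, multiplied by $\Theta$ (by $\Theta_l\Theta_{l'}$ in (iii)).

(i) Let $P^t=\Theta\cdot((1+\Gamma W)^{-1}\xi)(t)$ and $\partial_s=\partial/\partial W(s)$. Then
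\[ \Theta\,\partial_sP^t-P^t\,\partial_s\Theta=-\det\Gamma\cdot\adj(\Gamma^{-1}+W)(t,s)\cdot P^s~. \]
Let $t\in D(p,r-1)$ and $s\sim t$. The equation $(H-z)G=1$ shows that $\Gamma^{-1}(t,s)=-1$. So the monomial $\prod_{s'\ne s,t}W(s')$ has coefficient $1$ in this entry of the adjugate, and $\|P^s\|_\infty\le A^C\|P^t\|_\infty$. Move outwards from $p$, and note that $P^s(0)=\xi(s)$. Writing $P^p=\pi^\top\xi$, where $\pi$ is a vector of polynomials, we obtain
\begin{equation}\label{eq:pi}
\|\pi^\top\xi\|_\infty\ge A^{-C}\|\xi\|_\infty~.
\end{equation}

(ii) Differentiation gives $\Theta^2\partial_pT=\pi\pi^\top$. Hence
\[ A^C\|\Theta\,\xi^\top T\zeta\|_\infty\ge\|(\pi^\top\xi)(\pi^\top\zeta)\|_\infty~, \]
and (\ref{eq:pi}) applies.

(iii) Put $X_l=\pi_l^\top\xi_l$, $Y_l=\pi_l^\top\zeta_l$ and $Z_{ll'}=X_lY_{l'}+Y_lX_{l'}$. Differentiate the expression in (iii) at the two centres and multiply by $\Theta_l^2\Theta_{l'}^2$. The result is $(\pi_l^\top K_{ll'}\pi_{l'})Z_{ll'}$. Two applications of (\ref{eq:pi}) show that the first factor has norm at least $A^{-C}\|K_{ll'}\|_\infty$. Finally, the identity
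\[ Y_3Z_{12}+Y_2Z_{13}-Y_1Z_{23}=2X_1Y_2Y_3 \]
shows that $\|Z_{ll'}\|_\infty\ge A^{-C}\theta^3$ for some pair.
\end{proof}

\vspace{2mm}\noindent
These lemmata yield a doubling inequality. Let $\cN_r$ be the event that $V$ is $r^{1/(4d)}$-nice on $D(p,r+1)$.

\begin{lemma}\label{l:doub}
There is $C_1$ such that, for all large $r$,
\[ \PP\big\{\|u\|_{D(p,r)}<e^{-C_1r}\|u\|_{D(p,r+1)}\big\}\le e^{-r^{1/3}}+Cr^d\,\PP(\cN_r^c)~. \]
This remains true if both probabilities are conditioned on $V$ off $D(p,r+1)$.
\end{lemma}

\begin{proof}
Let $p=0$, $D_r=D(0,r)$, $\Lambda=r^{1/(4d)}$ and $A=e^{2\Lambda}$. If $a\in D_r$, the event is contained in $\cN_r^c$. So assume that $(H-z)u=0$ on $D_r$, and that the event occurs.

The maximum of $|u|$ over $D_{r+1}$ is attained at some $s$ with $\|s\|=r+1$; say, $s_1\ge(r+1)/d$. As long as $s_1\ge2$, the other neighbours of $s-e_1$ either lie in $D_r$, where $u$ is much smaller, or have norm $r+1$ and first coordinate $s_1-1$. By the equation at $s-e_1$, one of the latter, $s'$, has $|u(s')|\ge|u(s)|/(4d)$. Iterating, we find at least $r/d$ stars $B$, centred in $D_r$, with
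\begin{equation}\label{eq:chain}
\|u\|_B\ge(4d)^{-r}\|u\|_{D_{r+1}}~.
\end{equation}
Split $D_r$ into residue classes modulo $\lceil C\Lambda\rceil$. One of them contains $cr^{3/4}$ of the centres.

Fix a class, and take all the stars centred in it as blocks. By Lemma~\ref{l:tame}, the fibres of all the classes are $A$-tame outside an event of probability $Cr^d\PP(\cN_r^c)$. Work in a tame fibre, and let $M$ be the value of $\|u\|_Q$ at one of its potentials; the other values are within a factor $A^2$ of $M$. Let $F$ be the maximum of $|u|$ over the centres. If this class is the one found above, then $M>0$,
\[ F\le\delta:=e^{-C_1r}(4d)^rA^2M~, \]
and $cr^{3/4}$ stars lie in layers with $(4d)^{-r}A^{-4}M\le2^{-j}\le A^4M$. Let $J$ be this range of $j$.

Condition on $\cF_j$ and on the potential off $\cS_j$. For a star $B\in\cS_j$ with centre $p_B$, compute $u(p_B)$ with the other stars of $\cS_j$ reset to a fixed value. These numbers are independent. By Lemma~\ref{l:poly}(i), each has modulus at least $2\delta_j$ with probability at least $c$, where $\delta_j=A^{-C}2^{-j}$. By (\ref{eq:u}), each differs from the true $u(p_B)$ by less than $\delta_j$, provided that $C_0$ is large. Therefore
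\[ \PP\{F\le\delta_j\mid\cF_j\}\le e^{-c|\cS_j|}~. \]
For large $C_1$, Lemma~\ref{l:steps} applies with $h=\lceil C\Lambda\rceil$ and $w=cr^{3/4}$. It gives the bound $he^{-c\sqrt r}$, which we sum over the classes.
\end{proof}

\begin{lemma}\label{l:core}
There are constants $r_0,A_0$ with the following property. Let $m$ be large, let $B=D(p,m)$, and call $B^\circ=D(p,r_0)$ its \emph{core}. Unless $\omega=V|_{B^c}$ lies in an \emph{exceptional} set of probability at most $e^{-m^c}$, the inequalities
\begin{equation}\label{eq:core}
\|u\|_{B^\circ}\ge e^{-C_1m^2}\|u\|_B~,\qquad\|G|_{B^\circ}\|_\infty\le A_0~,\qquad|\det(G|_{B^\circ})|\ge1/A_0
\end{equation}
hold with conditional probability at least $0.99$ given $\omega$. Under (A), the exceptional set is empty.
\end{lemma}

\begin{proof}
Under (A), sum Lemma~\ref{l:doub} over $r_0\le r<m$. Under (B), we must also control $\PP(\cN_r^c\mid\omega)$. Let $\cN$ be the event that $|G(s,t)|\le e^{\sqrt m-\kappa\|s-t\|}$ for all $s\in B$, $t\in\ZZ^d$. Call $\omega$ exceptional if
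\[ \PP(\cN^c\mid\omega)+\sum_{\sqrt m\le r<m}\PP(\cN_r^c\mid\omega)>e^{-m^c}~. \]
For small $c$, Markov's inequality bounds the probability of this by $e^{-m^c}$.

Let $\omega$ be non-exceptional, and obtain $V'$ from $V$ by resampling off $B$. Then $V'$ has the unconditional law. If $V,V'\in\cN$, then by (\ref{eq:res}) the entries of $G$ and $G'$ on $D(p,\sqrt m+2)$ differ by at most $e^{-cm}$. So for $r<\sqrt m$, the potential $V$ lies in $\cN_r$ as soon as $V'$ is $(r^{1/(4d)}-1)$-nice on $D(p,r+1)$. It follows that $\PP(\cN_r^c\mid\omega)\le Ce^{-r^c}$ for all $r<m$. Now choose $r_0$ large and sum Lemma~\ref{l:doub}. The same comparison, with (\ref{eq:B1}) and (\ref{eq:B2}), gives the other two inequalities for large $A_0$.
\end{proof}

Combining this lemma with Lemma~\ref{l:poly}(ii) on the core, we find: if $\omega$ is non-exceptional for both sources, and $f'$ is obtained by resampling the core, then
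\begin{equation}\label{eq:block}
\PP\big\{|f'-f|\ge ce^{-2C_1m^2}\|u\|_B\|v\|_B\ \big|\ \omega\big\}\ge c~.
\end{equation}

\section{Proof of Theorem~\ref{thm:tri}: conclusion}

Fix $k\in\mathbb{N}$ and an integer $q_0\ge3$ with $q_0\alpha>d$. For a large integer $m$, set
\[ \lambda=m^{q_0}~,\qquad A=e^\lambda~,\qquad\ell_1=\lambda^2~,\qquad\ell_{i+1}=\ell_i^8~,\qquad R=\ell_{k+2}~. \]

\begin{prop}\label{p:main}
For $m\ge m_0(k)$,
\[ \PP\big\{|f|<e^{-2R^2}\|u\|_{D(y,m)}\|v\|_{D(y,m)}\big\}\le R^{4-k/16}~. \]
Under (A), this also holds conditionally on $V$ off $D(y,3R)$.
\end{prop}

Theorem~\ref{thm:tri} follows, since $k$ is arbitrary and $R$ is a fixed power of $m$.

\begin{proof}
Call a quantity \emph{negligible} if it decays faster than any power of $m$. Consider the square $y+[0,R)^2$ in the plane of the first two coordinates, and in it the grid of mesh $\ell_1$ through $y$. The blocks are the balls of radius $m$ about the grid points. Let $\cR$ be the event that the fibre is $A$-tame, that $|G(p,p)|\ge e^{-\lambda}$ at all grid points, and that for every source $a'$ among $a$, $b$ and the grid points:
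\begin{itemize}
\item $\|G(\cdot,a')\|_{D(x',m)}\le e^\lambda\|G(\cdot,a')\|_{D(x,m)}$ for all $x\sim x'$ in the square;
\item the potential off each block is non-exceptional.
\end{itemize}
By Lemmata~\ref{l:tame}, \ref{l:doub} and \ref{l:core}, $\PP(\cR^c)$ is negligible. Under (A) this is true conditionally on $V$ off $D(y,3R)$, and so is the rest of the argument.

Work in a tame fibre, and let $M_u,M_v$ be the values of $\|u\|_Q,\|v\|_Q$ at one of its potentials. If one of them vanishes, the event in the proposition is empty. Otherwise, it implies
\[ |f|\le\delta:=e^{-R^2}M_uM_v~. \]

Form the layers $\cS_j$ for $u$. Given $\cS_j$ and the potential off $\cS_j$, apply Lemma~\ref{l:layers} to $v$ and the blocks of $\cS_j$; this splits $\cS_j$ into layers $\cS_{jj'}$. A grid point whose block lies in $\cS_{jj'}$ has \emph{colour} $(j,j')$. Modifications on $\cS_{jj'}$ do not change $\cS_{jj'}$. On $\cR$, all the colours present satisfy
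\[ e^{-3\lambda R}\le2^{-j}/M_u\le A^4~,\qquad e^{-3\lambda R}\le2^{-j'}/M_v\le A^4~. \]
We consider only these colours. There are at most $R^3$ of them, and they are determined by the fibre. Write $\tau=2^{-j-j'}$.

\vspace{2mm}\noindent
\emph{Case 1: for some $j$, at least $\lambda^3$ of the layers $\cS_{jj'}$ are non-empty.}
Fix $j$, condition on $\cS_j$ and the potential off it, and let $\cF_{j'}$ be the filtration for $v$. We apply Lemma~\ref{l:steps} with $F=|f|$, $h=\lambda^2$ and $\delta_{j'}=e^{-7\lambda}\tau$. The bound on modifications follows from (\ref{eq:f}).

If $\cS_{jj'}\ne\emptyset$, use (\ref{eq:block}) on one of its blocks. Since $f$ and $f'$ there have the same conditional law,
\[ \PP\{|f|>\delta_{j'}\mid\cF_{j'}\}\ge c\,\PP(\cR\mid\cF_{j'})~. \]
So we may take $w_{j'}=c$ when $\cS_{jj'}\neq\emptyset$ and $\PP(\cR\mid\cF_{j'})\ge1/2$, and $w_{j'}=0$ otherwise. By Markov's inequality, $\PP(\cR\mid\cF_{j'})\ge1/2$ for all colours, outside an event of negligible probability. Apart from that event, Case~1 contributes at most $R^3\lambda^2e^{-c\lambda}$ to the probability of $\cR\cap\{|f|\le\delta\}$. This is negligible too.

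\vspace{2mm}\noindent
\emph{Case 2: for every $j$, fewer than $\lambda^3$ of the $\cS_{jj'}$ are non-empty.}
On $\cR$, the index $j$ takes at most $C\lambda\ell$ values in a square of side $\ell\ge\ell_1$. Such a square thus carries at most $\lambda^5\ell$ colours.

An \emph{$i$-triple}, $1\le i\le k$, consists of three grid points of one colour with mutual distances in $[\ell_i,2\ell_i^6]$. Cut the grid into squares of side $\ell_i^6$, and each square into residue classes modulo $\ell_i$. A class has $\ell_i^{10}$ points and at most $\ell_i^9$ colours. So all but a fraction $2/\ell_i$ of the grid points belong to $i$-triples.

Consequently, half of the grid points belong to an $i$-triple for every $i$, and at least $R/(2\lambda^9)$ of these share a colour. Put $N=\sqrt R=\ell_{k+1}^4$. Among the latter points we can greedily choose $kN$ at mutual distances at least $2\ell_{k+1}$. Identifying points with their blocks, we conclude that for some colour
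\begin{equation}\label{eq:system}
\begin{gathered}
\text{$\cS_{jj'}$ contains $N$ $i$-triples for each $i\le k$,}\\
\text{all $kN$ triples being at least $\ell_{k+1}$ apart.}
\end{gathered}
\end{equation}

Fix a colour. When (\ref{eq:system}) holds, choose the triples by a rule depending only on $\cS_{jj'}$. Condition on $\cS_{jj'}$ and on the potential off the triples; the conditional law $\PP_0$ is a product measure. At a negligible cost, we may assume that $\PP_0(\cR^c)\le10^{-3}/(kN)$. It remains to prove that
\begin{equation}\label{eq:goal}
\PP_0\{|f|\le\delta\}\le C_kR^{-k/16}~.
\end{equation}

By Markov's inequality, there is a potential $V^0$, compatible with the conditioning, such that for every triple $\mathcal{T}$
\[ \PP_0(\cR^c\mid V=V^0\text{ off }\mathcal{T})\le0.01~. \]
Let $f_{\mathcal T}$ be the value of $f$ at the potential $V^{\mathcal T}$ equal to $V$ on $\mathcal T$ and to $V^0$ elsewhere. The $f_{\mathcal T}$ are independent. Changing the triples one at a time and using (\ref{eq:mixed}), we get
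\begin{equation}\label{eq:lin}
f=\mathrm{const}+\sum_{\mathcal T}f_{\mathcal T}+O(e^{-c\ell_{k+1}}\tau)~.
\end{equation}

We claim that in each $i$-triple one can select two cores so that the mixed difference $D_{\mathcal T}$ of $f_{\mathcal T}$, under independent resampling of these cores, satisfies
\begin{equation}\label{eq:D}
|D_{\mathcal T}|\le e^{-c\ell_i}\tau~,\qquad\PP_0\big\{|D_{\mathcal T}|\ge e^{-\ell_i^7}\tau\big\}\ge c~.
\end{equation}
The first bound is (\ref{eq:mixed}). For the second, let $B_1,B_2,B_3$ be the blocks and $p_1,p_2,p_3$ their centres. With probability at least $0.9$, the potential $V^{\mathcal T}$ lies in $\cR$ and satisfies nine instances of (\ref{eq:core}): for the sources $a,b$ in each block, and for the source $p_l$ in $B_{l'}$, $l<l'$. Fix such a potential. Let $\xi_l,\zeta_l$ be the restrictions of $u,v$ to $B_l^\circ$, and $K_{ll'}$ the restriction of $G$ to $B_l^\circ\times B_{l'}^\circ$. Then
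\[ 2^j\|\xi_l\|_\infty~,\ 2^{j'}\|\zeta_l\|_\infty\in[e^{-3\lambda},e^{2\lambda}]~,\qquad e^{-4\lambda\ell_i^6}\le\|K_{ll'}\|_\infty\le e^{-c\ell_i}~. \]
Formula (\ref{eq:T}) is valid on the union of two cores as well. Its matrix $T$ satisfies $T=T_0-T_0KT$, where $T_0=T_l\oplus T_{l'}$ and $K$ is the off-diagonal part of $G$ on this union. By tameness, $T$ and $T_0$ are $O(A)$. Hence the mixed difference equals
\[ \xi_l^\top T_lK_{ll'}T_{l'}\zeta_{l'}+\zeta_l^\top T_lK_{ll'}T_{l'}\xi_{l'}+O\big(e^{C\lambda}\|K_{ll'}\|_\infty^2\,\tau\big)~. \]
By Lemma~\ref{l:poly}(iii), for some pair the main term is at least $e^{-C\lambda}\|K_{ll'}\|_\infty\tau$ with probability at least $c$. It then dominates the error, since $\ell_i\ge\lambda^2$. There are only three pairs, so one pair, chosen in advance, works with probability at least $c$. This proves (\ref{eq:D}).

Let $X$ be the potential on the first selected cores of all the triples, $Y$ that on the second ones, and $X',Y'$ independent copies. Two applications of the Cauchy--Schwarz inequality, and Jensen's inequality in the remaining variables, show that $\PP_0\{|f|\le\delta\}^4$ is at most the probability that $|f|\le\delta$ at all four points $(X,Y)$, $(X',Y)$, $(X,Y')$, $(X',Y')$. On that event, (\ref{eq:lin}) gives $|\sum D_{\mathcal T}|\le e^{-c\ell_{k+1}}\tau$. Let $S_i$ be the sum of $D_{\mathcal T}$ over the $i$-triples. By the first bound in (\ref{eq:D}), we then have
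\begin{equation}\label{eq:partial}
|S_1+\dots+S_i|\le e^{-c\ell_{i+1}}\tau\le\tfrac12e^{-\ell_i^7}\tau~,\qquad1\le i\le k~.
\end{equation}

The $D_{\mathcal T}$ are independent and symmetric. Outside probability $e^{-cN}$, at least $cN$ terms of $S_i$ have modulus at least $e^{-\ell_i^7}\tau$. Recall the inequality of Erd\H{o}s \cite{E}: a sum of $n$ real numbers of modulus at least one, with independent fair signs, lies in a given interval of length two with probability at most $C/\sqrt n$. Apply it to the real or the imaginary parts. Given $S_1,\dots,S_{i-1}$, the $i$-th inequality in (\ref{eq:partial}) then has probability at most $C/\sqrt N$. Therefore $\PP_0\{|f|\le\delta\}^4\le C^kR^{-k/4}$, which is (\ref{eq:goal}). Summing over the colours completes the proof.
\end{proof}

\section{Proof of Theorems~\ref{thm:var} and \ref{thm:shape}}

The variable $\rho(b,b)$ has all moments. Theorem~\ref{thm:tri} with $y'=b$ and $y\sim b$ therefore shows that almost surely no entry of $G$ vanishes, and that
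\begin{equation}\label{eq:lip}
\|\rho(a,b)-\rho(a,y)\|_{L^q}\le C_q\quad(y\sim b)~,\qquad\|\rho(x)\|_{L^q}\le C_q(\|x\|+1)~.
\end{equation}
Take $a=0$, $b=x$, and write $\rho=\rho(x)$, $n=\|x\|$, $\mathbf D=D(0,n^2)$. We may assume that $n$ is large.

\begin{proof}[Proof of Theorem~\ref{thm:var}, with exponent $\frac12+\epsilon$]
Let $\epsilon$ be small. By (\ref{eq:lip}) and H\"older's inequality, events whose probability decays faster than any power of $n$ can be ignored when we estimate the $L^q$ distance between two copies of $\rho$. Outside such an event,
\begin{equation}\label{eq:typ}
|f|\ge e^{-n^{1+\epsilon}}~,\qquad\max_{y\in\mathbf D}|u(y)v(y)|\le e^{n^\epsilon}|f|~,\qquad\|u\|_{\mathbf D},\|v\|_{\mathbf D}\le e^{n^\epsilon}~,
\end{equation}
and, by (\ref{eq:res}), resampling $V$ off $\mathbf D$ changes $f$ by at most $e^{-cn^2}$. This resampling thus changes $\rho$ by $O(1)$ in $L^q$. Split $\mathbf D$ into residue classes $Q$ modulo $L=\lceil n^{2\epsilon}\rceil$. Averaging over the classes one by one, we get
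\[ \|\rho-\EE\rho\|_{L^q}\le C_q+\sum_Q\big\|\rho-\EE[\rho\mid V\text{ off }Q]\big\|_{L^q}~. \]

Fix $Q$ and take its sites as blocks. By Lemma~\ref{l:tame}, we may ignore the fibres that are not $A$-tame with $A=e^{2n^\epsilon}$. Form the layers, and consider the martingale $\rho_j=\EE[\rho\mid\cF_j]$ for $|j|\le J=\lceil n^{1+2\epsilon}\rceil$. By (\ref{eq:typ}), the layers with $j<-J$ are empty, and resampling $\cS_{\ge J}$ changes $f$ by at most $|f|/2$. The two ends therefore contribute $O(1)$.

Let $f^{(j)}$ and $\rho^{(j)}$ be obtained by resampling $\cS_j$. Then
\[ \rho_{j+1}-\rho_j=\EE[\rho-\rho^{(j)}\mid\cF_{j+1}]~. \]
Burkholder's inequality \cite{B}, in the form $\|\sum d_j\|_{L^q}^2\le C_q\sum\|d_j\|_{L^q}^2$ for martingale differences, yields
\begin{equation}\label{eq:burk}
\big\|\rho-\EE[\rho\mid V\text{ off }Q]\big\|_{L^q}\le C_q+C_q\Big(\sum_{|j|\le J}\|\rho-\rho^{(j)}\|_{L^q}^2\Big)^{1/2}~.
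\end{equation}
On $\cS_j$, the modulus of $u$ is within a factor $A^2$ of $2^{-j}$, before and after resampling. So (\ref{eq:f}) and (\ref{eq:typ}) give
\[ |f^{(j)}-f|\le C|\mathbf D|A^4\max_{y\in\mathbf D}|u(y)v(y)|\le e^{Cn^\epsilon}|f|~. \]
The pair $(f,f^{(j)})$ is exchangeable, hence $\|\rho-\rho^{(j)}\|_{L^q}\le Cn^\epsilon$. Altogether, $\|\rho-\EE\rho\|_{L^q}\le C_{q,\epsilon}\,n^{1/2+(2d+2)\epsilon}$.
\end{proof}

To remove $\epsilon$ under (A), we need a version of Theorem~\ref{thm:tri} for a whole level set. For integers $j$ and $t\ge0$, put
\[ N_j(t)^2=4^{-j}\sum\big\{|v(y)|^2~:~y\in\mathbf D~,\ 2^{-j-1}<\|u\|_{D(y,t)}\le2^{-j}\big\}~. \]

\begin{lemma}\label{l:level}
Under (A), $\|\log_+(N_j(0)/|f|)\|_{L^q}\le C_q$, uniformly in $j$ and $x$.
\end{lemma}

\begin{proof}
We first show that for large $t$, every $i$ and every $q$,
\begin{equation}\label{eq:Nt}
\PP\{N_i(t)>e^{t^4}|f|\}\le C_qt^{-q}~.
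\end{equation}
Let $B=D(y,t)$. Use Proposition~\ref{p:main} with the largest $m$ such that $3R\le t$, and Lemma~\ref{l:doub} for $m\le r<t$. This gives
\begin{equation}\label{eq:star}
\PP\big\{|f|<e^{-Ct^2}\|u\|_B\|v\|_B\ \big|\ V\text{ off }B\big\}\le C_qt^{-q}~.
\end{equation}
Take as blocks the balls of radius $t$ centred in a residue class of $\mathbf D$ modulo $t^3$. All the fibres are tame with constant $A$. Condition on $\cS_i$ and the potential off it. Let $\tau^2$ be the value of $4^{-i}\sum_{B\in\cS_i}\|v\|_B^2$ at one compatible potential $V^0$. Since $G$ is bounded on $\ell_2$, the other values are within a factor $t^C$ of $\tau^2$. It suffices to prove $\PP\{|f|<e^{-2t^3}\tau\}\le C_qt^{-q}$: then (\ref{eq:Nt}) follows by summing over the classes and over boundedly many layers.

Let $B\in\cS_i$ maximise $\|v\|_B$ at $V^0$. By (\ref{eq:u}), this norm changes by at most a constant factor under modifications on $\cS_i$. If $2^{-i}\|v\|_B\ge e^{-t^3}\tau$ at $V^0$, we are done by (\ref{eq:star}).

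Otherwise, write $f=\EE f+\sum_Bf_B+g$, where $f_B=\EE[f\mid V|_B]-\EE f$. By (\ref{eq:f}), $|f_B|\le t^Ce^{-t^3}\tau$. Let $\EE_B$ denote averaging over $V|_B$. By (\ref{eq:block}) and (\ref{eq:mixed}),
\[ \sum_B\EE|(1-\EE_B)f|^2\ge e^{-Ct^2}\tau^2~,\qquad\sum_{B\ne B'}\EE|(1-\EE_B)(1-\EE_{B'})f|^2\le e^{-ct^3}\tau^2~. \]
In the orthogonal Hoeffding decomposition of $f$, these sums count a component of order $l$ with multiplicity $l$ and $l(l-1)$, respectively. Hence $\EE|g|^2\le e^{-ct^3}\tau^2$ and $\sum\EE|f_B|^2\ge e^{-Ct^2}\tau^2$. Apply the Berry--Esseen theorem to the real or imaginary part of $\sum f_B$, and Chebyshev's inequality to $g$. This gives $\PP\{|f|<e^{-2t^3}\tau\}\le e^{-ct^3}$, and (\ref{eq:Nt}) is proved.

Now let $s$ be a large integer, and let $y$ contribute to $N_j(0)$. Define $i(t)$ by $2^{-i(t)-1}<\|u\|_{D(y,t)}\le2^{-i(t)}$. This sequence is non-increasing, at most $j$, and bounded below. Take the least $t\ge s$ with $i(t)\ge j-t^5$. If $t>s$, then $i(t)<j-(t-1)^5$. Therefore
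\[ N_j(0)^2\le\sum_{j-s^5\le i\le j}N_i(s)^2+\sum_{t>s}4^{-(t-1)^5}\sum_{j-t^5\le i\le j}N_i(t)^2~. \]
By (\ref{eq:Nt}), the right-hand side is at most $e^{3s^4}|f|^2$ outside probability $C_qs^{6-q}$, for every $q>6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var} under (A)]
Now $A$ and $L$ can be taken constant in the derivation of (\ref{eq:burk}), and the layers with $j<-C$ are empty. Put
\[ \sigma_j^2=4^{-j}\sum_{y\in\cS_j}|v(y)|^2\le C\sum_{|i-j|\le C}N_i(0)^2~. \]
Modifications on $\cS_j$ change $\sigma_j$ by at most a constant factor. Resampling one site $y$ changes $f$ by at most $C|u(y)v(y)|$. The Efron--Stein inequality on $\cS_j$ thus gives $|f^{(j)}-f|\le\sigma_jZ$ with $\EE Z^2\le C$. By Lemma~\ref{l:level} and exchangeability, $\|\rho-\rho^{(j)}\|_{L^q}\le C_q$ for all $j$ and $q$.

For $j\ge n$ we also use $|f^{(j)}-f|\le C2^{-j}\sum_y|v(y)|\le C2^{-j}$. It shows that $|\rho-\rho^{(j)}|\le Ce^{-cj}$ when $\rho\le j/2$. By (\ref{eq:lip}), the remaining event has probability at most $(C_qn/j)^{2q}$. H\"older's inequality then gives $\|\rho-\rho^{(j)}\|_{L^q}\le C_qn/j$. So the sum in (\ref{eq:burk}) is at most $C_qn$.
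\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
The function $\mu(x)=\EE\rho(x)$ is even. It is Lipschitz by (\ref{eq:lip}), and $\mu(x)\ge\kappa\|x\|-C$ by the decay of $G$. Theorem~\ref{thm:tri} gives $\mu(x+y)\le\mu(x)+\mu(y)+C$. By Fekete's lemma, $\|x\|_z=\lim_{l\to\infty}\mu(lx)/l$ exists and extends to a norm. The Lipschitz property makes the convergence uniform in the direction, so $\mu(x)=\|x\|_z+o(\|x\|)$. Finally, Theorem~\ref{thm:var} with large $q$ and the Borel--Cantelli lemma show that almost surely $|\rho(x)-\mu(x)|\le\|x\|^{2/3}$ for all but finitely many $x$.
\end{proof}

\section{Proof of Proposition~\ref{p:loc}}

The role of the Wegner estimate is played by averaging over the energy. Every resolvent entry $g$ of a self-adjoint operator has finite boundary values almost everywhere, and the weak-$L^1$ bound \cite{AW} gives $\int_I|g(E+i0)|^{1/2}dE\le C_I$. Apply this to the restriction of $H$ to the complement of a ball $B$. By the Schur complement formula and Fubini's theorem, $\EE\|(G|_B)^{-1}\|_\infty^{1/2}<\infty$ for almost every $E$. This implies (\ref{eq:B2}) for any $\alpha<1$.

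Let $Q_k=[-k,k]^d$ and $Q_{-1}=\emptyset$, and let $G^{(k)}$ be the Green function of $H$ restricted to the complement of $Q_k$. In the same way, for almost every $E$ and all $L\ge1$,
\begin{equation}\label{eq:weg}
\sum_{-1\le k<L}\ \sum_{x,y\in Q_L\setminus Q_k}\EE|G^{(k)}(x,y)|^{1/2}\le C_EL^{2d+3}~.
\end{equation}
Fix such an $E$. Given a large $L$, choose $\ell\asymp L^{1-\eta}$ from the given sequence, with $\eta>0$ small. Outside probability $e^{-c\sqrt\ell}$, all the entries in (\ref{eq:weg}) are at most $e^{\sqrt\ell}$ in modulus. Let $M(k)$ be the maximum of $|G(0,\cdot)|$ on $Q_k\setminus Q_{k-1}$. Then $M(0)\le e^{\sqrt\ell}$, and the geometric resolvent identity gives
\[ M(k')\le e^{2\sqrt\ell}M(k)~,\qquad0\le k<k'\le L~. \]

Cut $Q_{L/2}$ into shells $Q_{k+4\ell}\setminus Q_k$. Cover the middle surface of a shell by the concentric halves of at most $C(L/\ell)^d$ cubes of side $\ell$ which, together with their neighbouring sites, lie in the shell. Call the shell good if all these cubes satisfy (\ref{eq:msa}). Since $G(0,\cdot)$ solves the homogeneous equation there, a good shell has $M(k+2\ell)\le C\ell^de^{-c\ell+2\sqrt\ell}M(k)$, and hence $M(k+4\ell)\le e^{-c\ell/2}M(k)$.

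The shells are good independently. For small $\eta$, each is good with probability at least $1-C(L/\ell)^d\ell^{-\gamma}\ge0.9$. So half of them are good, outside probability $e^{-cL/\ell}$. Thus, outside probability $e^{-L^c}$, we have $|G(0,x)|\le e^{-cL}$ on $Q_L\setminus Q_{L/2}$. Sum over $L\ge t$, and use (\ref{eq:weg}) to bound $|G(0,\cdot)|$ by $e^{t/2}$ on $Q_t$. This yields (\ref{eq:B1}) with small $\kappa$ and $\alpha$. \qed

\section{A remark}

Theorem~\ref{thm:var} extends the bound of Kesten and Zerner, but not the sublinear bound of \cite{S}. Our martingale uses one step for each level set, and it is not clear to us how to combine this with hypercontractivity. Inside the spectrum, Proposition~\ref{p:loc} leaves out a null set of energies. For a singular $\nu$, spectral averaging is not available to pass from almost every energy to the eigenvalues. We therefore make no claim about the eigenfunctions. It would be interesting to know whether an Anderson--Bernoulli eigenfunction with eigenvalue $E$ decays at the rate $\|\cdot\|_E$.

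\end{document}
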